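# A Short Proof of Sharper $\mathcal H$-Consistency Bounds for Balanced Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Logit-Adjusted (GLA) losses are surrogates for the *balanced loss* in multi-class classification. Cortes, Mohri, and Zhong (2025) proved an $\mathcal H$-consistency bound for them. Their proof separates the parameter ranges $q=0$ and $q\in(0,1)$, and uses a different Pinsker inequality in each. We give one short proof for all $q\in[0,1)$. It moves probability between two labels, bounds one derivative, and applies the Cauchy–Schwarz inequality. The resulting bound is also stronger. For a fixed number of classes, its dependence on the smallest class probability improves from $\mathsf p_{\min}^{-1/(1-q)}$ to $\mathsf p_{\min}^{-1/(2(1-q))}$, and we show that this exponent is optimal. We further derive the companion bound for Generalized Class-Aware (GCA) losses from a change of measure, in a form that does not involve $\mathsf p_{\min}$.

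## 1 Introduction

When a few labels account for most of the data, a classifier can be accurate while failing on every rare class. The balanced loss prevents this by adding up the error rates of the classes. It is discontinuous in the scores, so learning algorithms minimize a surrogate. One then needs an inequality that converts surrogate error into balanced error.

Cortes et al. (2025) proved such inequalities for the GLA and GCA families. The central one, and the harder of the two, is their Theorem 4. It gives an $\mathcal H$-consistency bound for GLA losses and complete hypothesis sets, with the function

$$
\Gamma_{\rm CMZ}(t)=\frac{\sqrt{2t}}{\mathsf p_{\min}^{1/(1-q)}\sqrt{1-q}},\qquad q\in[0,1). \tag{1}
$$

This paper gives an elementary proof of that theorem. To bound the surrogate regret of a score vector from below, it is enough to exhibit a better score vector, so the best one need not be found. We obtain a better one by moving softmax probability from the predicted label to the label that the balanced loss prefers. With $n$ classes, this proves the bound with the smaller function

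$$
t\mapsto\sqrt{2nt\big/\mathsf p_{\min}^{1/(1-q)}}.
$$

We also prove a lower bound with the same dependence on $\mathsf p_{\min}$, and we strengthen their Theorem 5 on GCA losses. Our proofs use no earlier consistency result.

Section 2 fixes the notation, and Section 3 discusses the existing proofs and the techniques we borrow. Section 4 defines the two families. Section 5 states the results, which are proved in Appendices A–D. The main proof is in Appendix A.

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times[n]$, with $n\ge2$. We write $\mathsf p(y\mid x)$ for its conditional label probabilities and $\mathsf p(y)$ for its class probabilities, and we assume $\mathsf p_{\min}=\min_y\mathsf p(y)>0$.

A hypothesis set $\mathcal H$ is a subset of the family $\mathcal H_{\rm all}$ of measurable functions $h\colon\mathcal X\times[n]\to\mathbb R$. The prediction $\mathsf h(x)$ is a maximizer of $h(x,\cdot)$, selected by a fixed tie-breaking rule. The set $\mathcal H$ is *complete* if $\{h(x,\cdot):h\in\mathcal H\}=\mathbb R^n$ for every $x$.

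For a non-negative loss $\ell$, the *conditional error*, its best-in-class value, and the *conditional regret* are

$$
\mathcal C_\ell(h,x)=\sum_y\mathsf p(y\mid x)\,\ell(h,x,y),\qquad
\mathcal C^*_\ell(\mathcal H,x)=\inf_{g\in\mathcal H}\mathcal C_\ell(g,x),
$$

$$
\Delta\mathcal C_\ell(h,x)=\mathcal C_\ell(h,x)-\mathcal C^*_\ell(\mathcal H,x).
$$

The *generalization error* is $\mathcal R_\ell(h)=\mathbb E_x[\mathcal C_\ell(h,x)]$, and $\mathcal R^*_\ell(\mathcal H)$ is its infimum over $\mathcal H$. In subscripts we abbreviate a loss by its name.

## 3 Background and Related Work

### 3.1 The Balanced Loss

The zero-one loss is $\ell_{0\text{-}1}(h,x,y)=1_{\mathsf h(x)\ne y}$, and the balanced loss is $\ell_{\rm BAL}(h,x,y)=1_{\mathsf h(x)\ne y}/\mathsf p(y)$. Define

$$
r_y(x)=\frac{\mathsf p(y\mid x)}{\mathsf p(y)},\qquad Z(x)=\sum_y r_y(x).
$$

These definitions and the identity $\mathbb E_x[\mathsf p(y\mid x)]=\mathsf p(y)$ give

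$$
\mathcal C_{\rm BAL}(h,x)=Z(x)-r_{\mathsf h(x)}(x),\qquad \mathbb E_x[Z(x)]=n. \tag{2}
$$

### 3.2 Existing Analyses

Menon et al. (2021) introduced the logit-adjusted loss and showed that it is Fisher consistent for the balanced error. $\mathcal H$-consistency bounds, which are quantitative and specific to a hypothesis set, are due to Awasthi et al. (2022). Mao et al. (2023) proved such bounds for the general cross-entropy family with respect to the zero-one loss.

The only earlier proof of the GLA bound that we know is that of Cortes et al. (2025, Appendix H). It first computes the best-in-class conditional error in closed form. For $q=0$, the regret is then a relative entropy, and Pinsker's inequality applies.

For $q>0$, the regret is rewritten as a multiple of a Tsallis relative entropy involving a normalized power of $\mathsf p(\cdot\mid x)$. An inequality of Rastegin (2013) then leads to a bound in terms of a difference of the powers $r_y^{1/(1-q)}$. Further estimates remove the powers and the normalization. Our proof needs none of these steps.

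### 3.3 Related Techniques

We borrow three ideas.

- Changing two scores while preserving the softmax normalization is the device that Mao et al. (2023) use for the zero-one loss.
- Keeping an input-dependent factor in a conditional inequality, and averaging it by Hölder's inequality, is developed in general by Mao et al. (2025). Binary conditional inequalities with the shape of our (6) appear in weighted classification, for example in Zhou and Kosorok (2017).
- Absorbing example weights into the distribution is standard in cost-sensitive learning (Zadrozny et al., 2003). The class-balanced distribution also underlies the analysis of Menon et al. (2021).

## 4 Surrogate Loss Families

Let $\Psi^0(t)=-\log t$, and let $\Psi^q(t)=(1-t^q)/q$ for $q>0$. In both cases,

$$
\Psi^q(1)=0,\qquad(\Psi^q)'(t)=-t^{q-1}.
$$

The general cross-entropy (GCE) loss and the GCA loss are

$$
\ell_{\rm GCE}(h,x,y)=\Psi^q\!\left(\frac{e^{h(x,y)}}{\sum_{y'}e^{h(x,y')}}\right),\qquad
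\ell_{\rm GCA}(h,x,y)=\frac{\ell_{\rm GCE}(h,x,y)}{\mathsf p(y)}.
$$

Here the confidence margins of the GCA loss equal one, as they do in the consistency theorem of Cortes et al. (2025).

For $q\in[0,1)$, the GLA loss adds $\log\mathsf p(y)/(1-q)$ to the score of each label $y$. Equivalently,

$$
\ell_{\rm GLA}(h,x,y)=\Psi^q\!\left(\frac{w_ye^{h(x,y)}}{\sum_{y'}w_{y'}e^{h(x,y')}}\right),\qquad w_y=\mathsf p(y)^{1/(1-q)}.
$$

Put $w_{\min}=\min_yw_y$ and $W=\sum_yw_y$. Since $w_y\le\mathsf p(y)$, we have $W\le1$. The constant in our bound is

$$
\kappa=\frac{w_{\min}}{W^q}\ \ge\ \mathsf p_{\min}^{1/(1-q)}. \tag{3}
$$

## 5 Theoretical Analysis

### 5.1 Consistency Notions

The *minimizability gap* is $\mathcal M_\ell(\mathcal H)=\mathcal R^*_\ell(\mathcal H)-\mathbb E_x[\mathcal C^*_\ell(\mathcal H,x)]$, which, as usual, we assume to be well defined. It is non-negative because $\mathcal C_\ell(h,x)\ge\mathcal C^*_\ell(\mathcal H,x)$ for all $h\in\mathcal H$. We abbreviate

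$$
\mathcal E_\ell(h)=\mathcal R_\ell(h)-\mathcal R^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)=\mathbb E_x[\Delta\mathcal C_\ell(h,x)].
$$

An *$\mathcal H$-consistency bound* for a surrogate $\ell$ states that $\mathcal E_{\rm BAL}(h)\le\Gamma(\mathcal E_\ell(h))$ for all $h\in\mathcal H$.

Suppose that $\ell$ is a GLA or GCA loss whose *approximation error* $\mathcal A_\ell(\mathcal H)=\mathcal R^*_\ell(\mathcal H)-\mathcal R^*_\ell(\mathcal H_{\rm all})$ vanishes. Then any such bound implies

$$
\mathcal R_{\rm BAL}(h)-\mathcal R^*_{\rm BAL}(\mathcal H)\le\Gamma\big(\mathcal R_\ell(h)-\mathcal R^*_\ell(\mathcal H)\big). \tag{4}
$$

This implication is standard, and Appendix D proves it for completeness.

### 5.2 GLA Losses

**Theorem 1.** *Let $\mathcal H$ be complete and let $q\in[0,1)$. For every distribution and every $h\in\mathcal H$,*

$$
\mathcal E_{\rm BAL}(h)\ \le\ \sqrt{\frac{2n}{\kappa}\,\mathcal E_{\rm GLA}(h)}\ \le\ \Gamma_{\rm CMZ}\big(\mathcal E_{\rm GLA}(h)\big). \tag{5}
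$$

*If $\mathcal A_{\rm GLA}(\mathcal H)=0$, then (4) holds for the GLA loss with $\Gamma(t)=\sqrt{2nt/\kappa}$, and hence with $\Gamma_{\rm CMZ}$.*

The proof is in Appendix A. The statement contains all of Theorem 4 of Cortes et al. (2025). Taking $\mathcal H=\mathcal H_{\rm all}$ also gives the Bayes-consistency of GLA losses, which is their Theorem 3.

The next result shows that the short argument loses little, whatever the class probabilities are.

**Theorem 2.** *Fix $q\in[0,1)$ and positive class probabilities. There are a distribution with these class probabilities and a complete set $\mathcal H$ with the following property. If $\mathcal E_{\rm BAL}(h)\le\sqrt{c\,\mathcal E_{\rm GLA}(h)}$ for all $h\in\mathcal H$, then $c\ge1/(n^q\kappa)$. If in addition $q=0$, then $c\ge(n-1)/\mathsf p_{\min}$.*

The proof, in Appendix B, uses deterministic labels and scores that narrowly favor the rarest class.

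Since $n^{-1/(1-q)}\le W\le1$, the constant $\kappa$ has order $\mathsf p_{\min}^{1/(1-q)}$ for fixed $n$ and $q$. The best coefficient of $\sqrt t$ therefore has order $\mathsf p_{\min}^{-1/(2(1-q))}$. For the logit-adjusted loss ($q=0$), our coefficient $\sqrt{2n/\mathsf p_{\min}}$ is within a factor $\sqrt{2n/(n-1)}\le2$ of the best one, for every $n$ and all class probabilities.

### 5.3 GCA Losses

**Theorem 3.** *Let $\mathcal H$ be any hypothesis set and let $q\ge0$. Suppose that $\mathcal E_{0\text{-}1}(h)\le\Gamma_0(\mathcal E_{\rm GCE}(h))$ for every distribution and every $h\in\mathcal H$. Then, for every distribution and every $h\in\mathcal H$,*

$$
\mathcal E_{\rm BAL}(h)\le\Gamma\big(\mathcal E_{\rm GCA}(h)\big),\qquad\text{where }\ \Gamma(t)=n\,\Gamma_0(t/n).
$$

*If $\mathcal A_{\rm GCA}(\mathcal H)=0$, then (4) holds for the GCA loss with this $\Gamma$.*

For $\Gamma_0(t)=\beta t^\alpha$ with $\alpha\in(0,1]$ and $\beta>0$, we get

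$$
\Gamma(t)=\beta n^{1-\alpha}t^\alpha\le\beta(1/\mathsf p_{\min})^{1-\alpha}t^\alpha .
$$

This recovers Theorem 5 of Cortes et al. (2025), without its assumption that $\mathcal H$ can predict every label at every input.

The proof, in Appendix C, is a small modification of theirs. They reweight the label probabilities at each input separately. We reweight the input distribution as well, so that the assumed bound is applied only once. The same change of measure turns Theorem 1 into an explicit guarantee.

**Corollary 4.** *If $\mathcal H$ is complete and $q\in[0,1)$, then $\mathcal E_{\rm BAL}(h)\le\sqrt{2n^{1+q}\,\mathcal E_{\rm GCA}(h)}$ for every distribution and every $h\in\mathcal H$.*

**Comparison and discussion.** The table lists the functions $\Gamma(t)$ for complete hypothesis sets. Recall that $n\le1/\mathsf p_{\min}$, with equality only when the classes are equally likely.

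| Loss | Cortes et al. (2025) | This paper |
|---|---|---|
| GLA, $q=0$ | $\sqrt{2t}/\mathsf p_{\min}$ | $\sqrt{2nt/\mathsf p_{\min}}$ |
| GLA, $0<q<1$ | $\sqrt{2t/(1-q)}\big/\mathsf p_{\min}^{1/(1-q)}$ | $\sqrt{2nt/\mathsf p_{\min}^{1/(1-q)}}$ |
| GCA, $0\le q<1$ | $\sqrt{2n^qt/\mathsf p_{\min}}$ | $\sqrt{2n^{1+q}t}$ |

By comparing upper bounds, Cortes et al. (2025) concluded that GCA losses have the better guarantee under severe imbalance. Theorem 2 and Corollary 4 show that the difference is real. As $\mathsf p_{\min}\to0$ with $n$ and $q$ fixed, the best GLA coefficient diverges, while the GCA coefficient stays bounded.

## 6 Conclusion

The $\mathcal H$-consistency bound for GLA losses follows from a first-derivative estimate along one segment of the probability simplex. The estimate is the same for every $q\in[0,1)$, and it gives the optimal dependence on the rarest class. For $q>0$, our upper and lower bounds still differ in their dependence on the number of classes.

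## A $\mathcal H$-Consistency of GLA losses: proof of Theorem 1

*Proof.* Fix $h$ and $x$, and write $r_y$ for $r_y(x)$. Let $a$ maximize $r_y$, let $b=\mathsf h(x)$, and set $\delta=r_a-r_b$ and $\sigma=r_a+r_b$. A complete set can predict $a$ at $x$, so $\Delta\mathcal C_{\rm BAL}(h,x)=\delta$ by (2). We claim that

$$
\delta^2\le\frac{2Z(x)}{\kappa}\,\Delta\mathcal C_{\rm GLA}(h,x). \tag{6}
$$

We may assume $\delta>0$. Then $a\ne b$ and $\delta\le\sigma\le Z(x)$.

**Moving probability.** Let $S_y=w_ye^{h(x,y)}/\sum_{y'}w_{y'}e^{h(x,y')}$ and $u=S_b/w_b$. Since $b$ has the highest score, $S_y\le uw_y$ for all $y$. Summing over $y$ gives $u\ge1/W$, so $u^qw_{\min}\ge\kappa$.

For $0\le s<\delta/\sigma$, let $S(s)$ be obtained from $S$ by moving mass $suw_{\min}$ from $b$ to $a$. Then

$$
S_a(s)\le(1+s)\,uw_a,\qquad S_b(s)\ge(1-s)\,uw_b>0. \tag{7}
$$

By completeness, some hypothesis in $\mathcal H$ has scores $\log(S_y(s)/w_y)$ at $x$. Its conditional GLA error is $F(s)=\sum_y\mathsf p(y\mid x)\Psi^q(S_y(s))$. Hence $\Delta\mathcal C_{\rm GLA}(h,x)\ge F(0)-F(s)$.

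**Bounding the derivative.** Since $\mathsf p(y\mid x)=r_yw_y^{1-q}$,

$$
\begin{aligned}
-F'(s)&=uw_{\min}\left[r_a\Big(\frac{w_a}{S_a(s)}\Big)^{1-q}-r_b\Big(\frac{w_b}{S_b(s)}\Big)^{1-q}\right]\\
&\ge u^qw_{\min}\left[\frac{r_a}{1+s}-\frac{r_b}{1-s}\right]
=u^qw_{\min}\,\frac{\delta-\sigma s}{1-s^2}
\ \ge\ \kappa\,(\delta-\sigma s).
\end{aligned}
$$

The first inequality uses (7), together with $(1+s)^{1-q}\le1+s$ and $(1-s)^{1-q}\ge1-s$. Integrating from $0$ to $s$ and letting $s\uparrow\delta/\sigma$ gives $\Delta\mathcal C_{\rm GLA}(h,x)\ge\kappa\delta^2/(2\sigma)$. This proves (6).

**Averaging over $x$.** By (6), the Cauchy–Schwarz inequality, and $\mathbb E_x[Z(x)]=n$,

$$
\mathcal E_{\rm BAL}(h)\le\sqrt{\frac2\kappa}\ \mathbb E_x\Big[\sqrt{Z(x)\,\Delta\mathcal C_{\rm GLA}(h,x)}\Big]\le\sqrt{\frac{2n}{\kappa}\,\mathcal E_{\rm GLA}(h)}.
$$

By (3) and $n\le1/\mathsf p_{\min}$, both $1/\kappa$ and $n$ are at most $\mathsf p_{\min}^{-1/(1-q)}$. Since $\sqrt{1-q}\le1$, this gives the second inequality of (5). The last assertion is an instance of (4). $\square$

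## B Lower bound for GLA losses: proof of Theorem 2

*Proof.* Take $\mathcal X=[n]$ and $\mathcal H=\mathcal H_{\rm all}$, and give the pair $(y,y)$ probability $\mathsf p(y)$. The best-in-class conditional errors of both losses are zero.

Let $b$ be a rarest label, and let $A\subseteq[n]\setminus\{b\}$ be non-empty. For $k\ge1$, set $h_k(x,x)=0$ for all $x$, set $h_k(x,b)=1/k$ for $x\in A$, and set all remaining scores to $-k$. Then $h_k$ errs exactly on $A$, so $\mathcal E_{\rm BAL}(h_k)=|A|$.

Using $\Psi^q(t)=\int_t^1v^{q-1}\,dv\le(1-t)t^{q-1}$ and $\mathsf p(a)=w_a^{1-q}$, we obtain

$$
\lim_{k\to\infty}\mathcal E_{\rm GLA}(h_k)=\sum_{a\in A}\mathsf p(a)\,\Psi^q\Big(\frac{w_a}{w_a+w_b}\Big)\le\sum_{a\in A}\frac{w_{\min}}{(w_a+w_b)^q}.
$$

The assumed bound therefore forces

$$
|A|^2\le c\sum_{a\in A}\frac{w_{\min}}{(w_a+w_b)^q}.
$$

First take $A=\{a\}$, where $a\ne b$ is a most frequent label. Then $w_a\ge W/n$, so $1\le c\,n^q\kappa$. If $q=0$, take $A=[n]\setminus\{b\}$ to get $(n-1)^2\le c\,(n-1)\,\mathsf p_{\min}$. $\square$

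## C $\mathcal H$-Consistency of GCA losses: proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Let $\overline{\mathcal D}$ have density $1/(n\,\mathsf p(y))$ with respect to $\mathcal D$, and mark quantities computed under $\overline{\mathcal D}$ with a bar. Its input marginal has density $Z(x)/n$ with respect to that of $\mathcal D$, and its conditional label probabilities are $r_y(x)/Z(x)$.

Thus $\mathcal C_{\rm BAL}=Z\,\overline{\mathcal C}_{0\text{-}1}$ and $\mathcal C_{\rm GCA}=Z\,\overline{\mathcal C}_{\rm GCE}$ for every hypothesis and input. Subtracting the infima over $\mathcal H$ and taking expectations gives

$$
\mathcal E_{\rm BAL}(h)=n\,\overline{\mathcal E}_{0\text{-}1}(h),\qquad \mathcal E_{\rm GCA}(h)=n\,\overline{\mathcal E}_{\rm GCE}(h). \tag{8}
$$

By (8), the assumed bound for $\overline{\mathcal D}$ is exactly the claimed bound for $\mathcal D$. The last assertion is an instance of (4). $\square$

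*Proof of Corollary 4.* Under $\overline{\mathcal D}$, every class has probability $1/n$. For that distribution, the balanced loss is $n\,\ell_{0\text{-}1}$, the GLA loss is $\ell_{\rm GCE}$, and $\kappa=n^{-1-q}$. Theorem 1 therefore gives

$$
n\,\overline{\mathcal E}_{0\text{-}1}(h)\le\sqrt{2n^{2+q}\,\overline{\mathcal E}_{\rm GCE}(h)}.
$$

Substituting (8) finishes the proof. $\square$

## D Vanishing approximation error: proof of (4)

*Proof.* The GLA and GCA losses have the form $\ell(h,x,y)=L(h(x,\cdot),y)$, where $L\ge0$ is continuous in its first argument. Enumerate $\mathbb Q^n$ as $v_1,v_2,\dots$. Let $g_k(x,\cdot)$ be the first vector among $v_1,\dots,v_k$ with the least conditional error at $x$.

Each $g_k$ is measurable. The errors $\mathcal C_\ell(g_k,x)$ are at most $\max_yL(v_1,y)$, and they decrease to $\mathcal C^*_\ell(\mathcal H_{\rm all},x)\le\mathcal C^*_\ell(\mathcal H,x)$. Dominated convergence gives $\mathcal R^*_\ell(\mathcal H_{\rm all})\le\mathbb E_x[\mathcal C^*_\ell(\mathcal H,x)]$, that is, $\mathcal M_\ell(\mathcal H)\le\mathcal A_\ell(\mathcal H)$.

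Hence $\mathcal A_\ell(\mathcal H)=0$ implies $\mathcal M_\ell(\mathcal H)=0$. Dropping the non-negative term $\mathcal M_{\rm BAL}(\mathcal H)$ from the left side of the $\mathcal H$-consistency bound yields (4). $\square$
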